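\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}

\begin{document}
\title{Quadrotor landing in wind: Which disturbances does centroid and optical flow feedback reject exactly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a quadrotor landing law that feeds back the spherical image centroid of a set of landmarks and the translational optical flow, and asks under which bounded disturbances it reaches its target exactly. Sensing and attitude control are ideal, and landing is asymptotic. Suppose first that the target is not a landmark and that the ratio $\rho$ of horizontal to vertical gains is at least $1/2$. Three explicit conditions on the disturbance are then necessary and sufficient for bounded solutions to exist and to all land on the target. The landing point is a geometric quantile of the landmarks, selected by an average of the horizontal disturbance whose weight is the exponential of the vertical impulse. Horizontal gusts of zero mean are rejected globally whatever their amplitude, whereas zero-mean gusts with a vertical component can shift the landing point. When the target is a landmark, the amplitudes that can be rejected from some initial state are determined up to their boundary, which is given by an ellipse and an astroid. Finally, exact landing survives all sufficiently small disturbances if and only if the target is a landmark and one inequality holds. For a landmark at the center of a centrally symmetric pad, this inequality is $\rho>1$.
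\end{abstract}

\section{Introduction}
Image-Based Visual Servo (IBVS) control allows an aerial vehicle to land without estimating its position or velocity. The centroid of the spherical images of a few landmarks serves as a position cue \cite{hamel02}. The translational optical flow, which is velocity divided by height, provides damping and prevents collision with the ground \cite{herisse12}.

Tang, Cunha, Cabecinhas, Hamel and Silvestre \cite{tang21} combine the two in a simple landing law with a bounded position term and no optical flow set-point. Their Proposition~1 addresses disturbances. For horizontal ones it gives an ultimate bound on the landing error in terms of their amplitude. For general ones it adds a set-point and concludes that the error is bounded. These statements leave open where the vehicle lands, and for which disturbances the error is zero.

The present paper answers this question for the model of \cite{tang21}, with ideal sensing and attitude control. Its contributions are the following.
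\begin{enumerate}
\item For a target that is not a landmark and a gain ratio $\rho\ge1/2$, a necessary and sufficient condition for exact landing of the bounded solutions is given (Theorem~\ref{th:main}). It is global when the upward impulse of the disturbance is bounded. Examples show that neither restriction can simply be dropped.
\item For a target that is a landmark, the admissible disturbance amplitudes are found, except on the boundary of the admissible region (Theorem~\ref{th:astroid}). Inside this region the landing is exact and exponential from an open set of states.
\item The pads and gains for which exact landing survives every small disturbance are characterized (Theorem~\ref{th:robust}).
\end{enumerate}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:features} describes the image features. Section~\ref{sec:results} states the results and applies them to the gains of \cite{tang21}. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

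\subsection{Related Work}
The integration of the height dynamics used below comes from the analysis of optical flow landing in \cite{herisse12}. Steering by the bearing of the landing point itself, with optical flow damping, was proposed in \cite{rosa14}, on which the proofs of \cite{tang21} are based. The point of Theorems~\ref{th:astroid} and~\ref{th:robust} is the sharp robustness margin that such a bearing provides.

A different law, with a set-point and a centroid that equals position divided by height, rejects all bounded disturbances whose vertical part has a known bound \cite{serra16,dong24}. Its position gain is unbounded, and those results do not apply to the bounded centroid studied here. Sampling limits the usable gains near the ground \cite{decroon16}. The recent work \cite{alves26} combines this limit with amplitude conditions that bound the optical flow. Bearing feedback with constant velocity damping is known to lead to the Fermat--Weber point of the landmarks \cite{lephan24}.

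The idea behind Theorem~\ref{th:main} is that the height acts as the step size of a Robbins--Monro algorithm \cite{robbins51}. For prescribed step sizes, weighted averages of the noise are known to characterize convergence; see \cite{wang96}. Here the step size is a state of the system. It depends on the position and on the vertical disturbance, and it may be summable. The dynamics are also of second order and singular at the landmarks, and boundedness has to be proved.

\section{Quadrotor Modeling and Control Architecture}\label{sec:model}
Let $\xi=(x,h)$ be the position of the vehicle, where $x\in\R^2$ is horizontal and $h>0$ is the height, and let $v=\dot\xi$. Forces are expressed per unit mass.

\begin{assumption}
The inner loop delivers the commanded force. All landmarks remain visible, and the features are measured exactly. The disturbance $\Delta=(w,u)$ is a bounded measurable function of $t\ge0$, with horizontal part $w\in\R^2$ and upward part $u\in\R$.
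\end{assumption}

With $q$ the centroid defined in Section~\ref{sec:features}, the landing law of \cite{tang21} gives the closed loop
\begin{equation}\label{eq:loop}
\dot v=-K_p\,q(\xi)-K_d\,\frac vh+\Delta(t),
\end{equation}
where $K_p=\mathrm{diag}(p,p,r)$ and $K_d=\mathrm{diag}(a,a,b)$ are positive definite. An optical flow set-point $\phi^*$ amounts to subtracting $b\phi^*$ from $u$. Define
\[
\kappa=\frac rb,\qquad \rho=\frac{p/a}{r/b}.
\]
A solution may start at any time $t_0\ge0$ with $h(t_0)>0$. It then exists and satisfies $h>0$ for all $t\ge t_0$ (Lemma~\ref{lem:basic}). It is called \emph{bounded} if $\xi$ is bounded, and it \emph{lands at} $x_*$ if $\xi(t)\to(x_*,0)$. In the latter case $v\to0$ as well.

\section{Environment and Image Features}\label{sec:features}
\begin{assumption}
The landmarks $s_1,\dots,s_n\in\R^2$ lie on the ground, are distinct, and are not all collinear.
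\end{assumption}

\subsection{Image features on the landing plane}
Let $R_i=(|x-s_i|^2+h^2)^{1/2}$ and $L(x,h)=\frac1n\sum_iR_i$. The centroid is $q=\nabla L=(G,hW)$, where
\[
G=\frac1n\sum_i\frac{x-s_i}{R_i},\qquad W=\frac1n\sum_i\frac1{R_i}.
\]
Note that $|q|\le1$. The contribution of the other landmarks at $s_i$ is denoted by
\[
G_i=\frac1n\sum_{j\ne i}\frac{s_i-s_j}{|s_i-s_j|}.
\]
For $|\bar w|<p$, the function $J(x)=pL(x,0)-\bar w\cdot x$ is strictly convex and coercive. Its minimizer $X(\bar w)$ is the geometric quantile of the landmarks with index $\bar w/p$ \cite{chaudhuri96}. In particular, $X(0)$ is their geometric median, which is the center of the pad when the pad is centrally symmetric.

If $x_*$ is not a landmark, then $|G(x_*,0)|<1$, and $X(\bar w)=x_*$ exactly when $\bar w=pG(x_*,0)$. At a landmark,
\begin{equation}\label{eq:subgrad}
X(\bar w)=s_i\iff|\bar w-pG_i|\le p/n.
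\end{equation}

\subsection{Weighted mean of the disturbance}
Define
\begin{gather*}
S(t)=\frac1b\int_0^tu(s)\,ds,\qquad A(t)=1+\int_0^te^{S(s)}ds,\\
\mu(t)=\frac1{A(t)}\int_0^tw(s)\,e^{S(s)}ds .
\end{gather*}
These functions depend only on $\Delta$ and $b$. The disturbance has \emph{bounded upward impulse} if
\begin{equation}\label{eq:impulse}
\sup_{0\le s\le t}\,[S(t)-S(s)]<\infty.
\end{equation}
This holds if $u\le0$, which covers both cases of \cite[Prop.~1]{tang21}. It also holds if $u$ is periodic with zero mean.

\section{Controller Analysis}\label{sec:results}
\subsection{Landing between the landmarks}
\begin{thm}\label{th:main}
Consider \eqref{eq:loop} with $\rho\ge1/2$, and let $x_*$ be a point that is not a landmark. The following assertions are equivalent:
\begin{enumerate}
\item there is a bounded solution, and every bounded solution lands at $x_*$;
\item as $t\to\infty$,
\begin{equation}\label{eq:cond}
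A\to\infty,\qquad \dot A/A\to0,\qquad \mu\to pG(x_*,0).
\end{equation}
\end{enumerate}
When they hold, a nonempty open set of initial data $(t_0,\xi,v)$ gives bounded solutions, and every bounded solution satisfies
\begin{equation}\label{eq:height}
h(t)\sim\frac{\dot A(t)}{\kappa\,W(x_*,0)\,A(t)}.
\end{equation}
Under \eqref{eq:impulse}, the second condition in \eqref{eq:cond} is automatic, and the other two are necessary and sufficient for \emph{all} solutions to land at $x_*$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

The theorem rests on two propositions. In the first, the landing point may be a landmark.

\begin{prop}\label{prop:conv}
Suppose that $\rho\ge1/2$, $A\to\infty$ and $\mu\to\bar w$ with $|\bar w|<p$.
\begin{enumerate}
\item Every solution with $h\to0$ lands at $X(\bar w)$.
\item If $\dot A/A\to0$, then $h\to0$ for every bounded solution and for a nonempty open set of initial data.
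\item If \eqref{eq:impulse} holds, then $h\to0$ for every solution.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\begin{prop}\label{prop:anywhere}
If $A$ is bounded, every solution lands. Moreover, for any fixed $t_0$, $h(t_0)$ and $v(t_0)$, every point of the plane is the landing point for some $x(t_0)$.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Proposition~\ref{prop:anywhere} applies to any set-point with $b\phi^*$ strictly larger than the supremum of the upward disturbance. Such a set-point forces the descent, but the vehicle can then land anywhere, even in still air.

\begin{cor}\label{cor:gusts}
Let $\rho\ge1/2$.
\begin{enumerate}
\item If $u=0$ and $\frac1t\int_0^tw\to\bar w$ with $|\bar w|<p$, every solution lands at $X(\bar w)$, however large $\sup|w|$ is.
\item Let $\Delta$ be $T$-periodic with $\int_0^Tu=0$, and set $\bar w=\int_0^Twe^S\big/\int_0^Te^S$. If $|\bar w|<p$, every solution lands at $X(\bar w)$.
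\item Let $u=u_j$ on $[j,j+1)$, where the $u_j$ are bounded, independent and identically distributed, with zero mean and positive variance. Almost surely, no solution lands at a point that is not a landmark.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Gusts of zero mean can bias the landing. For $u=\hat u\cos\omega t$ and $w=\hat w\sin\omega t$, with $\hat u>0$ and $|\hat w|<p$, Item 2 gives
\[
\bar w=\hat w\,\frac{I_1(\hat u/(b\omega))}{I_0(\hat u/(b\omega))},
\]
where $I_0,I_1$ are modified Bessel functions. As $\omega\to0$, $\bar w\to\hat w$, however small $\hat u$ is. A slow gust of this form acts like a constant wind at its peak value.
\end{remark}

\begin{remark}
Without \eqref{eq:impulse}, the restriction to bounded solutions is needed. For $t\ge1$, take
\[
x=t(\cos\vartheta,\sin\vartheta),\qquad\vartheta=2\sqrt{pt},\qquad h=t^{3/4},
\]
and define $\Delta$ by \eqref{eq:loop}, with $\Delta=0$ for $t<1$. Then $\ddot x=-px/|x|+O(t^{-1/2})$, $G=x/|x|+O(t^{-1/2})$ and $|v|/h=O(t^{-1/4})$. Hence $w=O(t^{-1/4})$ and $u\sim rt^{-1/4}$. It follows that $A\to\infty$, $\dot A/A\to0$ and $\mu\to0$. The disturbance vanishes, yet this solution escapes to infinity.
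\end{remark}

\begin{remark}
The constant $1/2$ cannot be lowered. Let $\rho<1/2$. As $x_*\to s_1$, the norm of $n(G(x_*,0)-G_1)$ tends to $1$. So for some $x_*$ that is not a landmark,
\[
\nu=n\,(G(x_*,0)-G_1)/(1-1/\rho)
\]
satisfies $|\nu|<1$. Put $\nu_3=(1-|\nu|^2)^{1/2}$, take
\[
\xi(t)=(s_1,0)+e^{-\kappa\nu_3t/n}(\nu,\nu_3),
\]
and define $\Delta$ by \eqref{eq:loop}. Substitution shows that $\Delta\to(pG(x_*,0),0)$ exponentially. Thus \eqref{eq:impulse} and \eqref{eq:cond} hold, but this solution lands at $s_1$.
\end{remark}

\subsection{Landing on a landmark}
Conditions \eqref{eq:cond} can be destroyed by an arbitrarily small constant disturbance. A landmark on the target changes this, because its bearing does not vanish as the vehicle approaches it. Set
\[
P=\frac p{na},\qquad Q=\frac r{nb}.
\]
For $\alpha,\beta>0$ and $\gamma\ge0$, let $\mathcal D$ be the class of disturbances such that, at all times,
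\[
|w-pG_1|\le a\alpha,\qquad -b\beta\le u\le b\gamma .
\]
In this subsection, solutions start at $t=0$.

\begin{thm}\label{th:astroid}
Consider \eqref{eq:loop} and the inequalities
\begin{gather}
(\alpha/P)^2+(\gamma/Q)^2<1,\label{eq:ellipse}\\
(\alpha^{2/3}+\beta^{2/3})^{3/2}<P-Q.\label{eq:astroid}
\end{gather}
\begin{enumerate}
\item If both hold, there is an open set $\mathcal T$ of states that is forward invariant for all $\Delta\in\mathcal D$ and contains the states at rest sufficiently low above $s_1$. From $\mathcal T$, the state $(x-s_1,h,v)$ converges exponentially to zero, and $|x-s_1|/h$ and $|v|/h$ are bounded, uniformly over $\mathcal D$.
\item If either is strictly reversed, then for every initial state there is a piecewise constant $\Delta\in\mathcal D$ under which the vehicle does not land at $s_1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

The ellipse \eqref{eq:ellipse} prevents an updraft from lifting the vehicle away. The astroid \eqref{eq:astroid} prevents a downdraft from grounding it before it reaches the landmark.

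Landing at $x_*$ is called \emph{robust from} a set of initial states if, for some $\delta>0$, every solution from that set with $\sup|\Delta|\le\delta$ lands at $x_*$.

\begin{thm}\label{th:robust}
For any positive gains and any $x_*\in\R^2$, the following assertions are equivalent:
\begin{enumerate}
\item landing at $x_*$ is robust from at least one initial state;
\item it is robust from every compact set of states with $h>0$;
\item $x_*$ is a landmark $s_i$, and $n|G_i|<1-1/\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

\subsection{Application Scenario}
The gains reported in \cite{tang21} are $p=a=b=4$ and $r=1.75$, so $\rho=16/7$. Suppose that the landmarks are the four corners of a rectangle. Every horizontal gust of zero mean is then rejected, and the height decays like $1/t$ by \eqref{eq:height}. However, by Theorem~\ref{th:robust}, no initial state has a positive margin against general disturbances.

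Now add a fifth landmark $s_1$ at the center, so that $G_1=0$, and leave the controller unchanged. From $\mathcal T$, landing is exact and exponential for all $|w|\le w_m$ and $|u|\le u_m$ provided that, in the units of the gains,
\[
w_m^{2/3}+u_m^{2/3}<0.45^{2/3},\qquad
\Big(\frac{w_m}{0.8}\Big)^2+\Big(\frac{u_m}{0.35}\Big)^2<1 .
\]
For $w_m,u_m>0$, if either inequality is strictly reversed, there is no initial state from which exact landing is guaranteed.

\section{Conclusion}\label{sec:conclusion}
This paper has determined when centroid and optical flow feedback lands exactly. Between the landmarks, and for $\rho\ge1/2$, the outcome for bounded solutions is governed by a weighted mean of the disturbance. On a landmark, the worst case is governed by amplitudes, and a sharp margin exists once the horizontal gain ratio is large enough. The results are asymptotic and concern the ideal model \eqref{eq:loop}. Sampling, attitude lag, loss of landmarks and the equality cases of Theorem~\ref{th:astroid} are not treated, and no simulations or experiments are reported.

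\appendix
\subsection{Preliminary lemmas}
Let $k=\min\{a,b\}$ and fix $M\ge\max\{p,r\}+\sup|\Delta|$. Differential relations hold almost everywhere. The constants $C$, and those in $O(\cdot)$, do not depend on the solution. For nonzero vectors,
\begin{equation}\label{eq:unit}
\Big|\frac{z_1}{|z_1|}-\frac{z_2}{|z_2|}\Big|\le\frac{2|z_1-z_2|}{|z_1|}.
\end{equation}
Introduce
\[
y=x+h\dot x/a,\qquad g=he^{\dot h/b},\qquad\chi=(y,g).
\]
Equation \eqref{eq:loop} gives
\begin{gather}
\tfrac d{dt}|v|\le M-k|v|/h,\label{eq:speed}\\
b\,\dot g/g=u-rhW,\qquad \dot h=b\log(g/h).\label{eq:g}
\end{gather}
A prime denotes differentiation with respect to $\sigma=\int_{t_0}^tg\,dt$. Define
\[
Z=\dot A/g,\qquad \ell=A/Z,\qquad\Lambda=\ell Z'/Z .
\]
Since $\ddot A/\dot A=u/b$, one has $\dot Z/Z=\kappa hW>0$, and
\begin{equation}\label{eq:clock}
\begin{gathered}
A'=Z,\qquad Z'/Z=\kappa(h/g)W,\\
\ell'=1-\Lambda,\qquad g=\ell\,\dot A/A .
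\end{gathered}
\end{equation}

\begin{lem}\label{lem:basic}
Solutions exist for all $t\ge t_0$, with
\[
0<h(t)\le\max\{h(t_0),\textstyle\sup_{[t_0,t]}g\}.
\]
If $g\to0$, then $h\to0$. If $h$ is bounded, so is $v$. If $h\to0$, then $v\to0$.
\end{lem}
\begin{proof}
On bounded intervals, $v$ and $\xi$ are bounded by \eqref{eq:speed}, and $\log g$ is bounded because $|\dot g/g|\le M/b$. Hence $h=ge^{-\dot h/b}$ stays away from zero and the solution continues. The remaining claims follow by comparison in \eqref{eq:speed} and in the second equation of \eqref{eq:g}.
\end{proof}

Set $\Phi=4M/k$ and $\eta_0=k/(4\Phi)$. A state is in \emph{low flight} if $h<\eta_0$ and $|v|<\Phi h$.

\begin{lem}\label{lem:low}
Low flight persists as long as $h<\eta_0$, and every solution with $h\to0$ is eventually in low flight. In low flight, $1/2\le h/g\le2$, $|\chi-\xi|=O(h^2)$, and
\begin{equation}\label{eq:y}
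ay'=w-pG(\xi)+O(h).
\end{equation}
\end{lem}
\begin{proof}
The optical flow $\phi=v/h$ satisfies
\[
h\dot\phi=\Delta-K_pq-(K_d+\dot hI)\phi .
\]
Therefore $h\frac d{dt}|\phi|\le-M/2$ whenever $|\dot h|\le k/2$ and $|\phi|\ge3M/k$. In low flight $|\dot h|<k/4$, so $|\phi|$ cannot reach $\Phi$. If $h\to0$, then $\dot h\to0$, and $|\phi|$ drops below $\Phi$ in finite time. The estimates follow from $v=O(h)$ and the identity $a\dot y=h(w-pG)+\dot h\dot x$.
\end{proof}

\begin{lem}\label{lem:nec}
For any positive gains, suppose that $A\to\infty$ and that one solution lands at a point $x_*$ that is not a landmark. Then \eqref{eq:cond} holds, and this solution satisfies \eqref{eq:height}.
\end{lem}
\begin{proof}
By \eqref{eq:clock}, $dZ/dA=Z'/Z\to\kappa W(x_*,0)$. Hence $\ell\to1/(\kappa W(x_*,0))$. Since $g=\ell\dot A/A$ and $h\sim g\to0$, this gives \eqref{eq:height} and $\dot A/A\to0$. Next, by \eqref{eq:y},
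\begin{align*}
\frac d{dA}\big[aZ(y-x_*)\big]&=ay'+a(y-x_*)Z'/Z\\
&=w-pG(x_*,0)+o(1).
\end{align*}
Integrating and dividing by $A$ yields
\[
a(y-x_*)/\ell=\mu-pG(x_*,0)+o(1),
\]
and the left side tends to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:conv}}
Let $x_*=X(\bar w)$, $D=|x-x_*|$ and $N(t)=\int_0^t(w-\bar w)\,dA$. Then $N=o(A)$. At times when $|N|\le\eps A$, \eqref{eq:clock} gives
\begin{equation}\label{eq:N}
|N/Z|\le\eps\ell,\qquad |(N/Z)'-(w-\bar w)|\le\eps\Lambda .
\end{equation}

\emph{A storage function.} Define
\[
z=a(y-x_*)-N/Z,\qquad V=|z|+\lambda\ell,
\]
where $\lambda>0$ is chosen below. In low flight, when $|N|\le\eps A$, Lemma~\ref{lem:low} and \eqref{eq:N} give
\begin{equation}\label{eq:z}
\begin{aligned}
|z-a(x-x_*)|&\le Ch^2+\eps\ell,\\
|z'-(\bar w-pG)|&\le Ch+\eps\Lambda .
\end{aligned}
\end{equation}
Fix $\delta>0$. Since $J$ is convex with unique minimizer $x_*$, there is $c=c(\delta)>0$ such that $J(x)-J(x_*)\ge cD$ for $D\ge\delta$. Convexity of $L(\cdot,h)$ and the bounds $L(\cdot,0)\le L(\cdot,h)\le L(\cdot,0)+h$ imply
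\[
(x-x_*)\cdot(pG(\xi)-\bar w)\ge J(x)-J(x_*)-ph .
\]
With $D_0=\eta_0+\max_i|s_i-x_*|$ one has $W\ge1/(D+D_0)$, and hence
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac{\kappa\ell}{2(D+D_0)}.
\end{equation}
In particular, $\ell/D\le C_\delta\Lambda$ for $D\ge\delta$.

For $D\ge\delta$, the first line of \eqref{eq:z} and \eqref{eq:unit} show that $z/|z|$ differs from $(x-x_*)/D$ by at most $2(Ch^2+\eps\ell)/(aD)$. Also $|\bar w-pG|\le2p$, and $|z|'=z'=0$ almost everywhere on $\{z=0\}$. After enlarging $C_\delta$, it follows that
\begin{align*}
|z|'&\le-c+C_\delta(h+\eps\Lambda)&&\text{if }D\ge\delta,\\
|z|'&\le2p+C_\delta(h+\eps\Lambda)&&\text{always.}
\end{align*}
Given $\lambda\in(0,c/4]$, choose $\eta\in(0,\eta_0)$ and $\eps\in(0,\lambda]$ with $C_\delta\eta\le c/4$, $C\eta^2\le\delta$ and $C_\delta\eps\le\lambda/2$. In low flight with $h\le\eta$ and $|N|\le\eps A$, one then has
\begin{align}
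V'&\le-c/2\quad\text{if }D\ge\delta,\label{eq:V1}\\
V'&\le2p+c/2-\lambda\Lambda/2,\label{eq:V2}\\
aD-\delta&\le V\le aD+\delta+2\lambda\ell.\label{eq:V3}
\end{align}

First take $\delta=1$ and $\lambda=c/4$. If $D<1$ and $V$ is large, then $\ell$ is large by \eqref{eq:V3}, so $\Lambda$ is large by \eqref{eq:Lambda} and $V'<0$ by \eqref{eq:V2}. Together with \eqref{eq:V1}, this gives a constant $V_*$, independent of the solution, such that
\begin{equation}\label{eq:Vstar}
V'<0\quad\text{whenever }V\ge V_* .
\end{equation}

\emph{Proof of Item 1.} Let $h\to0$. For each choice of $\delta$ and $\lambda$, the estimates above hold for all large $t$. By \eqref{eq:Vstar}, $\ell$ is bounded, say by $\bar\ell$. There are two cases.

i) Suppose that $\sigma\to\infty$. Take any $\delta>0$ and $\lambda=\min\{c/4,\delta/\bar\ell\}$. By \eqref{eq:V3}, $V\ge(a+3)\delta$ implies $D\ge\delta$, and hence $V'\le-c/2$. Thus eventually $V\le(a+3)\delta$ and $aD\le(a+4)\delta$. Since $\delta$ is arbitrary, $x\to x_*$.

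ii) Suppose that $\sigma$ is bounded. Since $y'$ is bounded, $y$ and $x$ converge. If the limit were not a landmark, $Z'/Z$ would be bounded. Then $Z$ would be bounded, and so would $A$, because $A'=Z$. This contradicts $A\to\infty$. Hence $x\to s_i$ for some $i$.

Assume that $s_i\ne x_*$. By \eqref{eq:subgrad}, $\bar w-pG_i=(\theta+p/n)\be$ for a unit vector $\be$ and some $\theta>0$. Put $\nu=(x-s_i)/R_i$, so that $|\nu|\le1$. Since $W\le1/h$ and $y-x=O(h^2)$,
\[
G=G_i+\frac\nu n+o(1),\qquad (y-s_i)\frac{Z'}Z=\frac{\kappa\nu}n+o(1).
\]
Let $Y=a\,\be\cdot(y-s_i)$. Using \eqref{eq:y} and $a\kappa=p/\rho$,
\begin{align*}
Y'&=\be\cdot(w-\bar w)+\theta+\tfrac pn(1-\be\cdot\nu)+o(1),\\
\frac{d(ZY)}{dA}&=\be\cdot(w-\bar w)+\theta\\
&\quad+\tfrac pn\big(1-(1-1/\rho)\,\be\cdot\nu\big)+o(1).
\end{align*}
The condition $\rho\ge1/2$ means that $|1-1/\rho|\le1$. Both terms containing $p/n$ are therefore nonnegative. Integrating the second equation gives $ZY\ge(\theta-o(1))A$, that is, $Y\ge(\theta-o(1))\ell$.

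Now take $\eps=\theta/4$ and $U=Y-\be\cdot N/Z-\eps\ell$. By \eqref{eq:N}, for large $t$,
\begin{gather*}
0<(\theta/2-o(1))\ell\le U\le Y,\\
U'\ge\theta-o(1)-\eps\Lambda-\eps(1-\Lambda)>0 .
\end{gather*}
So $U$ is positive and increasing while $U\le Y\to0$. This contradiction proves that $s_i=x_*$.

\emph{Proof of Item 2.} Along a bounded solution, $v$ is bounded, so $h/g$ and $W$ have positive lower bounds. By \eqref{eq:clock}, $\ell'\le1-c_1\ell$ for some $c_1>0$. Hence $\ell$ is bounded, $g=\ell\dot A/A\to0$, and $h\to0$.

For the second claim, use the constants of \eqref{eq:Vstar} and set $\bar\ell=\max\{V_*,a+1+4\lambda\}/\lambda$. Choose $T$ such that, for $t\ge T$,
\[
|N|\le\eps A,\qquad(1+\bar\ell)\,\dot A/A<\eta/2 .
\]
Consider the open set of data with $t_0>T$, $D<1$, $|v|<\Phi h$ and $h<\dot A(t_0)/A(t_0)$. These states are in low flight, with $\ell\le2$ and $V\le a+1+4\lambda$. As long as $h\le\eta$, \eqref{eq:Vstar} gives $\ell\le\bar\ell$. Then $g<\eta/2$, and $h\le\eta/2$ by Lemma~\ref{lem:basic}. Thus $h$ never reaches $\eta$, so $g\le\bar\ell\dot A/A\to0$ and $h\to0$.

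\emph{Proof of Item 3.} Let $K$ be the supremum in \eqref{eq:impulse}. Since $g=\dot A/Z$ and $Z$ increases, $g(t)\le e^Kg(s)$ for $s\le t$. Hence $g$, $h$ and $v$ are bounded, and $g\to0$ unless $\inf g>0$. In the latter case $\inf h>0$ and $|x|=O(t)$, so $\int hW\,dt=\infty$ and $Z\to\infty$. As $\dot A\le e^K$, this forces $g\to0$, a contradiction. Therefore $g\to0$ and $h\to0$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:anywhere}}
Fix $t_0$, $h(t_0)$ and $v(t_0)$, and let $x_0=x(t_0)$ vary. Since $Z$ increases,
\[
g\le\bar g:=g(t_0)\,\dot A/\dot A(t_0).
\]
The function $\bar g$ does not depend on $x_0$. It is integrable and its logarithm is Lipschitz, so $\bar g\to0$. Comparison in \eqref{eq:g} and \eqref{eq:speed} shows that $h,v\to0$ uniformly in $x_0$.

At each fixed time, $v$ and $\log g$, and hence $\phi$, are bounded uniformly in $x_0$. The proof of Lemma~\ref{lem:low} therefore gives a time, independent of $x_0$, after which the vehicle is in low flight. From then on $|\dot x|\le2\Phi\bar g$. Thus $|\dot x|$ has an integrable majorant independent of $x_0$.

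The vehicle consequently lands at $x_0+B(x_0)$, where $B$ is bounded and, by dominated convergence, continuous. For any $x_*$, Brouwer's theorem gives a fixed point of $x_0\mapsto x_*-B(x_0)$. The corresponding solution lands at $x_*$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:gusts}}
If Assertion 1 of the theorem holds, then $A\to\infty$ by Proposition~\ref{prop:anywhere}. Lemma~\ref{lem:nec} then gives \eqref{eq:cond} and \eqref{eq:height}. The converse and the open set of data follow from Proposition~\ref{prop:conv} with $\bar w=pG(x_*,0)$. Under \eqref{eq:impulse}, $\dot A(t)\le e^K\dot A(s)$ for $s\le t$, so $\dot A/A\le e^K/t$. Items 1 and 3 of Proposition~\ref{prop:conv} then give the global statement.

In Items 1 and 2 of the corollary, $S$ is bounded, $A\to\infty$ and $\mu\to\bar w$, so Proposition~\ref{prop:conv} applies.

In Item 3, $\limsup S=+\infty$ almost surely and $S$ is Lipschitz, so $A\to\infty$. By Lemma~\ref{lem:nec}, it suffices to show that almost surely $T_j=A(j)/\dot A(j)$ does not tend to infinity. One has
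\[
T_{j+1}=e^{-u_j/b}\,T_j+O(1).
\]
This is a critical affine recursion as in \cite{babillot97}, and a standard supermartingale argument applies. For large $T_j$, $\log T_{j+1}=\log T_j-u_j/b+O(1/T_j)$. By Taylor's formula, the conditional mean increment of $\sqrt{\log T_j}$ is
\[
-\frac{\mathbb E\,u_j^2+o(1)}{8b^2(\log T_j)^{3/2}},
\]
which is negative for $T_j$ above a large constant $T_*$. Start $\sqrt{\log T_j}$ at any index with $T_j>T_*$, and stop it when $T_j\le T_*$. The result is a nonnegative supermartingale, which has a finite limit almost surely. Hence $T_j\to\infty$ has probability zero.\hfill$\square$

\subsection{Proof of Theorem \ref{th:astroid}}
Place the origin at $s_1$ and use one constant $M$ for all of $\mathcal D$. In low flight, $\xi/|\xi|=\chi/|\chi|+O(h)$ by \eqref{eq:unit}. Near the origin, the other landmarks contribute $(G_1+O(|\xi|),O(h))$ to $q$. With $\tilde w=(w-pG_1)/a$, equations \eqref{eq:y} and \eqref{eq:g} become
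\begin{equation}\label{eq:local}
\begin{aligned}
y'&=\tilde w-P\,y/|\chi|+O(|\chi|),\\
g'&=u/b-Q\,g/|\chi|+O(g).
\end{aligned}
\end{equation}
Let $\zeta=y/g$ and $\psi(\zeta)=\zeta/\sqrt{1+|\zeta|^2}$. Since $\dot\zeta=y'-\zeta g'$, in the original time
\begin{equation}\label{eq:zeta}
\dot\zeta=\tilde w-\frac ub\,\zeta-(P-Q)\psi(\zeta)+O(|\chi|).
\end{equation}
Define
\[
F(\tau)=\alpha+\beta\tau-(P-Q)\frac{\tau}{\sqrt{1+\tau^2}} .
\]
The minimum of $(\alpha/\tau+\beta)\sqrt{1+\tau^2}$ over $\tau>0$ equals $(\alpha^{2/3}+\beta^{2/3})^{3/2}$ and is attained at $\tau_0=(\alpha/\beta)^{1/3}$. Hence \eqref{eq:astroid} gives $F(\tau_0)<0$, and its strict reversal gives $\inf_{\tau\ge0}F>0$. Finally, put
\[
\Theta=\big((\alpha/P)^2+(\gamma/Q)^2\big)^{1/2}.
\]

\emph{Proof of Item 1.} Let $H=(|y|^2/P+g^2/Q)^{1/2}$. Define $\mathcal T$ as the set of low flight states with $|\zeta|<\tau_0$ and $H<\eps$. By \eqref{eq:local}, \eqref{eq:zeta} and the Cauchy--Schwarz inequality,
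\begin{align*}
HH'&\le-(1-\Theta)|\chi|+O(|\chi|^2),\\
\tfrac d{dt}|\zeta|&\le F(|\zeta|)+O(|\chi|).
\end{align*}
For small $\eps$, the first line gives $H'\le-c_2$ for some $c_2>0$, and the second prevents $|\zeta|$ from reaching $\tau_0$. Also $h\le2g\le2\sqrt Q\,\eps<\eta_0$, so low flight persists. Thus $\mathcal T$ is forward invariant.

In $\mathcal T$ one has $g\ge|\chi|/\sqrt{1+\tau_0^2}$, so $\dot H=gH'\le-c_3H$ for some $c_3>0$. The remaining claims follow from $|\chi-\xi|=O(h^2)$, $|\zeta|<\tau_0$ and $|v|<\Phi h$.

The following lemma is used for Item 2 and again in Appendix F.

\begin{lem}\label{lem:adv}
Let $\alpha,\beta>0$, $\bc\in\R^2$ and
\[
f(\zeta)=\bc+\beta\zeta-(P-Q)\psi(\zeta).
\]
Suppose that there are $\zeta_c\in\R^2$ and $c_0>0$ with $\alpha+\be\cdot f(\zeta_c+\tau\be)\ge c_0$ for all $\tau\ge0$ and all unit vectors $\be$. Then, for every initial state, there is a piecewise constant unit vector $\be(t)$ such that the vehicle does not land at $s_1$ under $u=-b\beta$ and $\tilde w=\bc+\alpha\be(t)$.
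\end{lem}
\begin{proof}
Let $t_j=j\delta$. Recursively, on $[t_j,t_{j+1})$, take for $\be$ a unit vector $\be_j$ with
\[
\zeta(t_j)-\zeta_c=|\zeta(t_j)-\zeta_c|\,\be_j .
\]
Suppose that the vehicle lands at $s_1$. Eventually $|y'|\le C$ by \eqref{eq:local}, and $g'\le-\beta$ by \eqref{eq:g}. Integrating up to $t=\infty$, where $y=g=0$, gives $|y|\le Cg/\beta$. So $\zeta$ and $\dot\zeta$ are eventually bounded by constants independent of $\delta$.

By \eqref{eq:zeta}, $\dot\zeta=\alpha\be_j+f(\zeta)+o(1)$, and $f$ is Lipschitz. Taking the component along $\be_j$,
\[
|\zeta(t_{j+1})-\zeta_c|\ge|\zeta(t_j)-\zeta_c|+\delta\,(c_0-C\delta-o(1)).
\]
If $\delta$ was chosen with $C\delta<c_0$, then $\zeta$ is unbounded, a contradiction.
\end{proof}

\emph{Proof of Item 2.} If \eqref{eq:astroid} is strictly reversed, apply Lemma~\ref{lem:adv} with $\bc=\zeta_c=0$ and $c_0=\inf F$.

If instead $\Theta>1$, take $u=b\gamma$ and $\tilde w=\alpha\be_j$ on $[j,j+1)$, where $\be_j$ is a unit vector with $y(j)=|y(j)|\be_j$. Suppose that the vehicle lands at $s_1$. On $[j,j+1)$, \eqref{eq:local} gives
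\[
\Big(\frac\alpha{P^2}\,\be_j\cdot y+\frac\gamma{Q^2}\,g\Big)'\ge\Theta^2-\Theta-o(1).
\]
The nonnegative sequence $\alpha|y(j)|/P^2+\gamma g(j)/Q^2$ is therefore eventually strictly increasing. It cannot tend to zero, a contradiction.\hfill$\square$

\subsection{Proof of Theorem \ref{th:robust}}
Assertion 2 clearly implies Assertion 1. When $x_*$ is a landmark, label it $s_1$ and put $\bc=-pG_1/a$. Then $\tilde w=\bc+w/a$, and the inequality in Assertion 3 reads $|\bc|<P-Q$.

\emph{Assertion 1 implies Assertion 3.} A constant $u>0$, however small, gives $A\to\infty$ and $\dot A/A\to u/b\ne0$. By Lemma~\ref{lem:nec}, $x_*$ must be a landmark.

Suppose that $|\bc|\ge P-Q$, and let $\alpha,\beta>0$ be arbitrarily small. It suffices to find $\zeta_c$ with
\begin{equation}\label{eq:expand}
(\zeta-\zeta_c)\cdot f(\zeta)\ge0\quad\text{for all }\zeta .
\end{equation}
Indeed, Lemma~\ref{lem:adv} with $c_0=\alpha$ then prevents the landing by a disturbance with $|w|=a\alpha$ and $|u|=b\beta$.

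If $P\le Q$, then $f$ is the gradient of a strongly convex function, and its zero satisfies \eqref{eq:expand}. If $P>Q$, choose $\tau>0$ with
\[
\beta\tau=|\bc|+(P-Q)\,\tau/\sqrt{1+\tau^2},
\]
and let $\zeta_c=-\tau\bc/|\bc|$. Then $f(\zeta_c)=0$. Since $|\bc|\ge P-Q$, one also has $\beta\ge2(P-Q)/\sqrt{1+\tau^2}$. Applying \eqref{eq:unit} to $(\zeta_c,1)$ and $(\zeta,1)$ gives
\[
|\psi(\zeta)-\psi(\zeta_c)|\le2|\zeta-\zeta_c|/\sqrt{1+\tau^2}.
\]
These three facts imply \eqref{eq:expand}.

\emph{Assertion 3 implies Assertion 2.} Here $\rho>1$, and $X(0)=s_1$ by \eqref{eq:subgrad}. Choose $\alpha\in(|\bc|,P-Q)$, and then $\beta,\gamma>0$ so small that \eqref{eq:ellipse} and \eqref{eq:astroid} hold. The class $\mathcal D$ contains all sufficiently small disturbances.

By Proposition~\ref{prop:conv}, every undisturbed solution lands at $s_1$. Along it, \eqref{eq:zeta} gives
\[
\tfrac d{dt}|\zeta|\le|\bc|-(P-Q)|\psi(\zeta)|+o(1).
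\]
For $|\zeta|\ge\tau_0$, the right side is at most $F(\tau_0)+o(1)$, and $F(\tau_0)<0$. Hence the solution enters the open set $\mathcal T$ in finite time. By Gr\"onwall's inequality, so do all solutions with nearby initial states and small enough $\sup|\Delta|$. They land at $s_1$ by Theorem~\ref{th:astroid}. A finite cover of the compact set of initial states gives a common margin $\delta$.\hfill$\square$

\end{document}
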